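# Contrastive Learning Disentangles Unknown Mechanisms at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Most guarantees that contrastive learning recovers latent factors concern an exact minimizer of the population loss, and many require the law of positive pairs to be built into the loss. This paper removes both restrictions. Each factor is tied to its counterpart in the positive example by an unknown nonparametric mechanism, and the factors may be dependent. We prove three results for four common contrastive losses. First, on a box-shaped latent space, every continuous optimal encoder is disentangled if and only if at most one mechanism is quasi-Gaussian. Second, under a closely related condition, the mean squared disentanglement error of every Lipschitz model is at most a constant times its excess loss. The encoder need not be smooth or invertible. Third, for $n$ factors and smoothness $\gamma>1$, contrastive learning from $N$ pairs attains the error $N^{-2\gamma/(2\gamma+n)}$, and no method attains a better rate.

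## 1 Introduction

One explanation for the success of contrastive learning (CL) is that it inverts the process that generated the data [2]. Matthes, Han and Shen [1] proved this for four losses, allowing dependent factors and nonconvex latent spaces. Their theorems assume that the learner knows the latent distance that governs positive pairs, and they describe only the exact optimum.

Neither condition holds in practice. The distance lives on a space that is never observed, and sampling, approximation and optimization all leave some excess loss. The second gap is serious, because nearly optimal models from an identifiable class can have unrelated representations [13]. One would like to know whether a small contrastive loss forces disentanglement, how much data this takes, and whether another method could do better (see also [17]).

We answer these questions for the framework of [1], with the known distance replaced by a sum of unknown coordinate-wise mechanisms. Our contributions are the following:

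- We give a necessary and sufficient condition for identifiability on boxes, and a sufficient condition on every open connected latent space. Only continuity is required (Theorem 1).
- We bound the disentanglement error linearly by the excess loss, uniformly over Lipschitz models. The linear dependence is optimal (Theorem 2).
- We determine the minimax rate of disentanglement over Hölder classes and show that each of the four losses attains it. It equals the rate of supervised regression with noisy labels for the factors (Theorem 3).

## 2 Related Work

**Disentangled Representation Learning.** Linear independent component analysis (ICA) is identifiable when at most one source is Gaussian [10], whereas nonlinear ICA of i.i.d. data is not identifiable [3]. Hyvärinen and Morioka [4] obtained identifiability from temporal pairs using a learned additive critic, which we also use. They assume independent sources, none of them quasi-Gaussian, whose log-densities have nonvanishing mixed derivatives. Later work treats auxiliary variables [5], dependent factors with exponential family conditionals [6], and general stochastic processes [7, 8]. These arguments differentiate an exact identity between densities. A second line of work fixes the parametric form of the conditional in advance [1, 2, 9].

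**Contrastive Learning away from the Optimum.** The closest result is due to Lyu and Fu [11]. They bound the mean square of mixed second derivatives of the recovered map by the square root of a generalization and approximation error. They assume an invertible learned encoder and bounded fourth derivatives. Jiang [12] states a loss-to-identification bound and matching parametric sample complexity bounds, for independent sources and an encoder class of fixed complexity. Recovery up to linear or nearly isometric maps is studied in [13, 14, 16], and robustness under nearly isometric mixing in [15]. We know of no earlier nonparametric minimax rate for disentanglement from pairs.

**Techniques.** Our proofs splice coordinates of two learned codes and compare the two resulting direct sum decompositions. This was suggested by the uniqueness of direct decompositions of convex bodies [18] and the commutation of M-projections [19]. Recombining codes is also central to additive decoders [20]. The statistical part uses the nets of [21], Fano's method [22], and measure-preserving twists like those in [3].

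## 3 Contrastive Learning with Unknown Mechanisms

### 3.1 Data Generating Process

Let $n\ge2$, let $\mathcal S\subseteq\mathbb R^n$ be open and connected, and let $I_i$ be its projection on the $i$-th axis. A *box* is a product of intervals. A latent positive pair $(s,t)$ is drawn from a density $p(s)$ and the conditional

$$
p(t\mid s)=\frac{Q(t)}{Z(s)}\exp\Big(-\sum_{i=1}^n d_i(s_i,t_i)\Big). \tag{1}
$$

Here $p$ and $Q$ are positive on $\mathcal S$, and $Z$ is the finite normalizer. Neither $p$ nor $Q$ has to factorize. We observe $(g(s),g(t))$ for a continuous injective generator $g:\mathcal S\to\mathbb R^m$. All of $g,p,Q,d_1,\dots,d_n$ are unknown.

The *mechanisms* $d_i:I_i^2\to\mathbb R$ are continuous. They need not be symmetric or translation invariant. The *profile* of factor $i$ is the curve

$$
\phi_i(r)=d_i(r,\cdot)\quad\text{modulo constant functions}.
$$

We assume throughout that each $\phi_i$ is injective, which says that different values of a factor give different conditionals. This holds for every semi-metric.

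**Definition 1.** Factor $i$ is *flat* if $\phi_i(s_i)$ stays on a straight line along some maximal segment of $\mathcal S$ parallel to the $i$-th axis. Following [4], it is *quasi-Gaussian* if $d_i(r,r')=c\,u(r)u(r')+a(r)+b(r')$ for a constant $c$ and functions $u,a,b$.

A quasi-Gaussian factor is flat. For a symmetric mechanism on a box the two notions coincide, since a symmetric kernel of rank one has the form $c\,u(r)u(r')$.

### 3.2 Contrastive Learning Approaches

A *model* consists of an encoder $f$ with values in $\mathbb R^n$ and a critic

$$
\delta(z,\tilde z)=\sum_{j=1}^n\hat d_j(z_j,\tilde z_j)+\alpha(z)+\tilde\alpha(\tilde z). \tag{2}
$$

In contrast to [1], the functions $\hat d_j$ are learned along with $\alpha$ and $\tilde\alpha$. We write $h=f\circ g$. A model is *continuous* if $h$ and all $\hat d_j$ are continuous. It is *$B$-Lipschitz* if these maps are $B$-Lipschitz and $|\delta(h(s),h(t))|\le B$ on $\mathcal S^2$.

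Let $(x,x_0)$ be an observed positive pair, let $x_1,\dots,x_K$ be independent copies of $x$, and put $\delta_k=\delta(f(x),f(x_k))$. The four losses of [1] are the expectations of

$$
\begin{aligned}
\ell_{\rm NCE}&=\log(1+e^{\delta_0})+\log(1+e^{-\delta_1}), &
\ell_{\rm INCE}&=\delta_0+\log\textstyle\sum_{k=0}^K e^{-\delta_k},\\
\ell_{\rm SCL}&=-2e^{-\delta_0}+e^{-2\delta_1}, &
\ell_{\rm NWJ}&=\delta_0+e^{-\delta_1}.
\end{aligned}
$$

All results hold for each loss and each fixed $K\ge1$. Among all functions of $(s,t)$, the best critic is

$$
\delta^*(s,t)=-\log\frac{p(t\mid s)}{p(t)}=\sum_i d_i(s_i,t_i)+\log Z(s)+\log\frac{p(t)}{Q(t)}. \tag{3}
$$

A model is *optimal* if $\delta(h(s),h(t))=\delta^*(s,t)$ almost everywhere, up to a function of $s$ in the case of InfoNCE. These are the minimizers whenever the minimal loss is finite [1, Lemma 1]. The *excess loss* $\varepsilon$ of a model is its loss minus the loss of $\delta^*$.

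### 3.3 Identifiability

A model is *disentangled* if $h_{\pi(i)}(s)=\tau_i(s_i)$ for a permutation $\pi$ and strictly monotone functions $\tau_i$. This ambiguity is unavoidable, because the family (1) is closed under smooth reparametrizations of the individual factors.

**Theorem 1 (Identifiability).**

*(a) If at most one factor is flat, every optimal continuous model is disentangled.*

*(b) If $\mathcal S$ is a box, every optimal continuous model is disentangled if and only if at most one factor is quasi-Gaussian.*

Part (b) is a nonlinear counterpart of the condition in [10]. Hälvä et al. [7] questioned whether the global non-quasi-Gaussianity condition of [4] suffices, and imposed it on every open set instead. In the setting of part (b), the global condition is enough.

The idea of the proof is that an entangled encoder lets us translate one profile along itself by arbitrarily small vectors. Only a straight line allows this. All proofs are in Appendix A.

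### 3.4 Stability

Now let $\mathcal S$ be bounded and scaled so that $I_i=(0,1)$. We regard $\phi_i(r)$ as an element of the space $L_0^2(0,1)$ of square-integrable functions with mean zero. A mechanism is *regular* if $d_i$ is continuous on $[0,1]^2$ and $\phi_i:[0,1]\to L^2_0(0,1)$ is injective and $C^1$, with $\phi_i'\ne0$ on $(0,1)$.

An *admissible family* $\mathcal D$ is a nonempty set of tuples $d=(d_1,\dots,d_n)$ of regular mechanisms such that:

- each tuple has at most one flat factor;
- $\mathcal D$ is compact in the norm $\sum_i(\|d_i\|_\infty+\max_r\|\phi_i'(r)\|)$.

A family may consist of a single tuple. Let $J\subseteq[0,1]$ be a nondegenerate closed interval on which no $\phi_i'$ from $\mathcal D$ vanishes. Any closed interval in $(0,1)$ qualifies. If the derivatives are also nonzero at the endpoints, then $J=[0,1]$ qualifies and the indicator below equals one.

**Theorem 2 (Stability).** *For every $B$ there is a constant $C=C(\mathcal S,\mathcal D,J,B,K)$ with the following property. Let $d\in\mathcal D$ and $|\log p|,|\log Q|\le B$. For every $B$-Lipschitz model with excess loss $\varepsilon$, there are a permutation $\pi$ and $C$-Lipschitz functions $\sigma_i:\mathbb R\to\mathbb R$ such that*

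$$
\sum_{i=1}^n\mathbb E\Big[\big(s_i-\sigma_i(h_{\pi(i)}(s))\big)^2\,\mathbf 1\{s\in J^n\}\Big]\le C\varepsilon. \tag{4}
$$

*If $\mathcal S=(0,1)^n$, the functions $\sigma_i$ can also be taken monotone.*

The bound holds regardless of how the model was obtained. It covers ReLU networks that fold or collapse parts of the data. The power of $\varepsilon$ cannot be increased (end of Appendix A.4).

For regular symmetric mechanisms on a cube, Theorems 1 and 2 give a dichotomy. Either two factors are quasi-Gaussian and some entangled model has zero excess loss, or (4) holds.

The proof never differentiates the model, which is why it loses no power of $\varepsilon$. Roughly, a profile that is not flat has two arcs pointing in different directions. Whatever the wrong coordinates contribute to factor $i$ must be nearly parallel to both arcs, and is therefore small.

### 3.5 Minimax Rate

Let $\mathcal S=(0,1)^n$ and let $\mathcal D$ be admissible with $J=[0,1]$. For any measurable encoder, define

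$$
\operatorname{Err}(f)=\min_\pi\sum_{i=1}^n\ \inf_{\sigma\text{ monotone}}\mathbb E\big(s_i-\sigma(f_{\pi(i)}(g(s)))\big)^2 .
$$

From $N\ge K+1$ independent pairs we form $\lfloor N/(K+1)\rfloor$ independent tuples $(x,x_0,\dots,x_K)$, using first elements of other pairs as negatives.

**Corollary 1.** *Under the conditions of Theorem 2, let $\mathcal F$ be a finite class of $B$-Lipschitz models. The encoder $\hat f$ of a minimizer of the empirical loss over $\mathcal F$ satisfies*

$$
\mathbb E\operatorname{Err}(\hat f)\le C\Big(\min_{\mathcal F}\varepsilon+\frac{\log(2|\mathcal F|)}{N}\Big).
$$

Fix $\gamma>1$. Let $\mathcal H(R)$ be the Hölder ball of functions on a Euclidean space whose derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $R$, and whose derivatives of that order are $(\gamma-\lceil\gamma\rceil+1)$-Hölder with constant $R$. Assume that the mechanisms in $\mathcal D$ are restrictions of functions in $\mathcal H(R)$. Let $\mathcal P$ consist of all $(g,p,Q,d)$ such that:

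- $d\in\mathcal D$, and $\log p$ and $\log Q$ are restrictions of functions in $\mathcal H(R)$;
- $g:\mathcal S\to[0,1]^m$ is $R$-Lipschitz and has a left inverse with coordinates in $\mathcal H(R)$.

**Theorem 3 (Minimax optimality).** *Let $m\ge n$, and let $R$ be sufficiently large in terms of $n,m,\gamma$. There are $c,C>0$ such that the following holds for all $N\ge K+1$.*

*(a) There is a finite model class, depending only on $N,n,m,\gamma,R$, over which minimizing the empirical contrastive loss gives*

$$
\sup_{\mathcal P}\mathbb E\operatorname{Err}(\hat f)\le C\,N^{-2\gamma/(2\gamma+n)}.
$$

*(b) Every estimator $\hat f$ based on $N$ pairs, even one that is given $p$, $Q$ and $d$, satisfies*

$$
\sup_{\mathcal P}\mathbb E\operatorname{Err}(\hat f)\ge c\,N^{-2\gamma/(2\gamma+n)}.
$$

This is the classical rate for regression in dimension $n$ with noisy labels [23]. The exponent involves neither the dimension $m$ of the observations nor the dimension $2n$ of a latent pair. In particular, knowing the mechanisms in advance, as in [1], does not improve the rate.

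## 4 Examples and Limitations

### 4.1 Generalized Normal and Heavy-Tailed Conditionals

Let $d_i(r,r')=k(|r-r'|)$, where $k(0)=0$ and $k>0$ elsewhere. Suppose that $\phi_i$ is straight on an interval. By symmetry, $d_i(r,r')=(u(r)-u(r'))^2$ on that interval for some monotone $u$. Hence $\sqrt k$ is additive near zero, and $k$ is quadratic there.

The mechanisms $|r-r'|^\beta$ with $\beta>0$ and $\beta\ne2$ are therefore never flat. Theorem 1 covers the data model of [1, Theorem 2] with unknown scales and unknown exponents that may differ between factors. One exponent may equal $2$. Theorem 2 applies with $J=[0,1]$ if all exponents exceed $1$, and with any closed $J\subset(0,1)$ if some equal $1$.

The Student-type mechanism $\log(1+(r-r')^2)$ is smooth and not flat, and its profile has nonzero derivative on $[0,1]$. On a cube these last two properties, together with injectivity, survive small $C^1$ perturbations. A small closed $C^1$ neighborhood within a Hölder ball thus gives a nonparametric family to which Theorem 3 applies.

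### 4.2 Limitations

The constant in Theorem 2 comes from a compactness argument and is not explicit. The estimator in Theorem 3 is a global empirical minimizer, and we make no claim about computing it.

Some control on the regularity of the model is necessary. Take $p$ and $Q$ constant, let $z_1$ be the index of the cell of a fine grid that contains $s$, and set the other coordinates to zero. With a lookup table as critic, the excess loss tends to zero as the grid is refined, although nothing is disentangled.

The output dimension is assumed to be $n$. With fewer outputs, Step 0 of Appendix A.3 shows that $\varepsilon$ stays bounded away from zero, since the limiting encoder could not be injective. We do not treat more than $n$ outputs, observation noise, or mechanisms that couple several factors. For asymmetric mechanisms, Theorem 1(b) also covers cases with several flat factors, whose stability we leave open.

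## 5 Conclusion

For coordinate-wise mechanisms, a contrastive learner does not need to know how positive pairs are generated. Apart from a degeneracy of Gaussian type, the excess loss of a Lipschitz model controls its disentanglement error linearly. As a result, the standard contrastive losses recover the latent factors at the best rate available to any method.

## A Proofs of the Theorems

We write $|A|$ for the Lebesgue measure of a Euclidean set $A$, and $z_{-i}$ for $z$ without its $i$-th coordinate. For closed boxes, $D\Subset D'$ means that $D$ lies in the interior of $D'$.

### A.1 The Excess Loss

**Lemma 1.** *Suppose that $\delta(h(s),h(t))$ and $\delta^*(s,t)$ are bounded, and let $u(s,t)$ be their difference. Let $s,t,t'$ be independent with density $p$. Put $v=\mathbb E(u(s,t)-u(s,t'))^2$ for InfoNCE, and $v=\mathbb E\,u(s,t)^2$ for the other losses. Then*

$$
cv\le\varepsilon\le Cv,\qquad \mathbb E(\ell-\ell^*)^2\le C\varepsilon,
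$$

*where $\ell^*$ is the loss of $\delta^*$ on the same tuple. The constants $c,C>0$ depend only on $K$ and the bounds.*

*Proof.* Relative to $p\otimes p$, a positive pair has density $r=e^{-\delta^*}$. With $y=-\delta$, the NCE, SCL and NWJ losses are the $p\otimes p$ expectations of

$$
r\log(1+e^{-y})+\log(1+e^y),\qquad -2re^y+e^{2y},\qquad -ry+e^y .
$$

Their derivatives in $y$ equal $e^y-r$ times $(1+e^y)^{-1}$, $2e^y$ and $1$, respectively. Integrating from $y=\log r$ shows that the pointwise excess is comparable to $u^2$.

For InfoNCE, draw $s,t_0,\dots,t_K$ independently from $p$ and average over the position of the positive example. This gives

$$
\varepsilon=\mathbb E\big[\bar r\,\mathrm{KL}(q^*\|q)\big],\qquad \bar r=\frac1{K+1}\sum_k r(s,t_k),
$$

where $q$ and $q^*$ are the softmax vectors of $(-\delta_k)_k$ and $(-\delta^*_k)_k$. This divergence is the Bregman divergence of log-sum-exp. At a point with softmax $w$, the Hessian of log-sum-exp is the form $\frac12\sum_{k,l}w_kw_l(u_k-u_l)^2$. The weights are bounded below, so $\varepsilon$ is comparable to $v$.

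Finally, $|\ell-\ell^*|\le C(|u_0|+|u_1|)$ for the first three losses, and $|\ell-\ell^*|\le\max_k|u_k-u_0|$ for InfoNCE. Since $r$ is bounded, the last claim follows. ∎

### A.2 Proof of Theorem 1

For an optimal continuous model, the continuous function

$$
\Delta(s,t)=\sum_i d_i(s_i,t_i)-\sum_j\hat d_j(h_j(s),h_j(t)) \tag{5}
$$

is almost everywhere a function of $s$ plus a function of $t$. By continuity,

$$
\Delta(s,t)-\Delta(s,t')-\Delta(s',t)+\Delta(s',t')=0\quad\text{on }\mathcal S^4. \tag{6}
$$

Steps 1–5 use optimality only through (6).

**Step 1: two direct sums.** Fix $o\in\mathcal S$. Subtract functions of a single argument so that $d_i$ vanishes when either argument is $o_i$, and $\hat d_j$ vanishes when either argument is $h_j(o)$. Then $\Delta=0$ by (6). Represent $\phi_i(r)$ by the function $t\mapsto d_i(r,t_i)$ on $\mathcal S$. For $r\in h_j(\mathcal S)$, let $\hat\phi_j(r)$ be the function $t\mapsto\hat d_j(r,h_j(t))$. We have

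$$
\Phi(s):=\sum_i\phi_i(s_i)=\sum_j\hat\phi_j(h_j(s)). \tag{7}
$$

Let $V$, $V_i$ and $\hat V_j$ be the linear spans of the ranges of $\Phi$, $\phi_i$ and $\hat\phi_j$.

If $\sum_i u_i(t_i)=0$ on the open set $\mathcal S$, then each $u_i$ is locally constant, hence constant on $I_i$. Elements of $V_i$ vanish at $o$, so the sum of the $V_i$ is direct. Varying one coordinate in (7) shows that $\phi_i$ is locally constant modulo $V$. As $\phi_i(o_i)=0$, we get $V=\bigoplus_iV_i$.

It follows that $\Phi$ is injective, and therefore so is $h$. By invariance of domain, $h$ is a homeomorphism onto an open connected set. The same argument now gives $V=\bigoplus_j\hat V_j$. Let $P_i$ and $\hat P_j$ be the corresponding projections.

**Step 2: if factor $i$ is not flat, then $P_i\hat P_jP_l=0$ for all $j$ and all $l\ne i$.** Suppose otherwise. Then $q\mapsto P_i\hat P_j\phi_l(q)$ is not constant on $I_l$, so it is not locally constant at some $q$. Choose $q_k\to q$ with

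$$
v_k:=P_i\hat P_j\big(\phi_l(q_k)-\phi_l(q)\big)\ne0 .
$$

Take a maximal segment of $\mathcal S$ in direction $i$ on which $s_l=q$. Parametrize a compact piece of it by its $i$-th coordinate as $s(r)$, $r\in[r_0,r_1]$. Let $s^k(r)$ be $s(r)$ with $q$ replaced by $q_k$.

Replace the $j$-th coordinate of $h(s(r))$ by $h_j(s^k(r))$. For large $k$, uniformly in $r$, the result lies in $h(\mathcal S)$. By (7), its preimage $y$ satisfies

$$
\Phi(y)=\Phi(s(r))+\hat P_j\big(\phi_l(q_k)-\phi_l(q)\big).
$$

Put $\theta_k(r)=y_i$ and apply $P_i$ to obtain

$$
\phi_i(\theta_k(r))=\phi_i(r)+v_k. \tag{8}
$$

The maps $\theta_k$ are continuous and converge uniformly to the identity. By (8) they have no fixed point, so $\theta_k(r)-r$ has constant sign. Iterate $\theta_k$ from $r_0$ if this sign is positive, and from $r_1$ otherwise. The orbit crosses $[r_0,r_1]$ in finitely many steps, each of length at most $\|\theta_k-\mathrm{id}\|_\infty$. By (8), $\phi_i$ maps the orbit into a line.

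Thus any three points of $\phi_i([r_0,r_1])$ are pointwise limits of collinear triples. Collinearity is expressed by vanishing $2\times2$ determinants, so it passes to the limit. The compact piece was arbitrary, so factor $i$ is flat, a contradiction.

**Step 3: a factor that is not flat occupies one coordinate.** Let $i$ be such a factor and put $c_j=P_i\hat\phi_j$. For $z=h(s)$, Step 2 gives

$$
c_j(z_j)=P_i\hat P_j\phi_i(s_i),\qquad \sum_jc_j(z_j)=\phi_i(s_i). \tag{9}
$$

Consider an open box in $h(\mathcal S)$. By the second identity, at least one $c_j$ is nonconstant on it. Suppose that two are. Then the box contains a two-dimensional rectangle whose opposite sides carry different values of one of these two functions. By the first identity, $s_i$ never takes the same value on opposite sides. But a continuous real function on the boundary of a rectangle agrees at some pair of antipodal points, by the intermediate value theorem. So exactly one $c_j$ is nonconstant.

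Overlapping boxes give the same index. By connectedness there is a single index $\pi(i)$, and $c_j=0$ for all other $j$. By (9), $s_i=\sigma_i(z_{\pi(i)})$ for some function $\sigma_i$. It is continuous and open because $h^{-1}$ is, and hence it is strictly monotone.

**Step 4: the remaining factors.** The map $\pi$ is injective, since one coordinate of an open set cannot determine another. For $i$ not flat, $\hat V_{\pi(i)}$ consists of functions of $t_i$, so it lies in $V_i$. Hence $\hat\phi_{\pi(i)}(z_{\pi(i)})=\phi_i(s_i)$ by (9).

Let $\mathcal I$ be the set of flat factors and $\mathcal J$ the set of unused coordinates. They have the same size, and (7) reduces to

$$
\sum_{i\in\mathcal I}\phi_i(s_i)=\sum_{j\in\mathcal J}\hat\phi_j(z_j). \tag{10}
$$

If $\mathcal I=\{i\}$, then $s_i$ is a function of the one unused coordinate, and this function is strictly monotone as before. This proves (a).

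**Step 5: sufficiency in (b).** On a box, each $i\in\mathcal I$ has $d_i(r,r')=u_i(r)v_i(r')$ with $u_i$ continuous and strictly monotone. By (10), the spaces $\hat V_j$ with $j\in\mathcal J$ lie in a space of dimension $|\mathcal J|$. Each $\hat\phi_j$ is locally injective, so each of these spaces has dimension one. Write $\hat\phi_j(r)=\hat u_j(r)\hat v_j$, with $\hat u_j$ continuous and strictly monotone. By (10) there are coefficients with

$$
\hat u_j(h_j(s))=\sum_{i\in\mathcal I}A_{ji}u_i(s_i),\qquad \hat v_j(t)=\sum_{i\in\mathcal I}A'_{ji}v_i(t_i).
$$

Since $\hat v_j$ is a nonconstant continuous function of $h_j$, there is a nonconstant continuous $w$ such that

$$
\sum_iA'_{ji}v_i(t_i)=w\Big(\sum_iA_{ji}u_i(t_i)\Big).
$$

Suppose that $A_{ji}A_{jl}\ne0$ with $i\ne l$. Taking a mixed difference in $t_i$ and $t_l$ gives

$$
w(y+a+b)-w(y+a)-w(y+b)+w(y)=0
$$

for every $y$ in the domain and all small $a,b$. So $w$ is affine with nonzero slope. Then $v_i$ is proportional to $u_i$ and $v_l$ to $u_l$, so two factors are quasi-Gaussian, which is excluded.

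Each row of $A$ therefore has exactly one nonzero entry. Since $h$ is injective, the model is disentangled.

**Step 6: necessity in (b).** Suppose that factors 1 and 2 are quasi-Gaussian. Up to functions of a single argument, $d_1+d_2=u(s)^\top Eu(t)$. Here $E$ is diagonal with entries $\pm1$, and $u(s)=(u_1(s_1),u_2(s_2))$ has continuous injective components.

Choose a rotation or hyperbolic rotation $A$ with no zero entry and $A^\top EA=E$. Put $h(s)=(Au(s),s_3,\dots,s_n)$. Let $\hat d_j(r,r')=E_{jj}rr'$ for $j=1,2$, and $\hat d_j=d_j$ otherwise. As $h$ is injective, $\alpha$ and $\tilde\alpha$ can absorb the remaining terms of (3). This model is optimal and continuous, but not disentangled. ∎

### A.3 Proof of Theorem 2

Suppose that the theorem fails. For each integer $k$, choose data and a model for which it fails with $C=k$. Comparison with constant $\sigma_i$ gives $k\varepsilon\le n$, so $\varepsilon\to0$. We will prove (4) with a fixed constant along a subsequence, which is a contradiction.

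We suppress the index $k$. All claims are meant for large $k$, and constants in $O(\cdot)$ do not depend on $k$. Since $|\log p|\le B$, we may use Lebesgue measure in place of $p$.

**Step 0: the limit.** Extend $h$ to $\overline{\mathcal S}$. After translations, $h(o)=0$ at a fixed point $o$, and $\hat d_j(0,0)=0$. By Arzelà–Ascoli and compactness of $\mathcal D$, we may assume that $h\to h^\infty$ uniformly, that the $\hat d_j$ converge locally uniformly, and that $d\to d^\infty\in\mathcal D$.

Let $\Delta^c$ be the function (5), centered in each argument. This is its orthogonal projection in $L^2(\mathcal S^2)$ away from the functions $a(s)+b(t)$. Put $e(s)=\|\Delta^c(s,\cdot)\|_{L^2(\mathcal S)}$, which is continuous. Lemma 1 gives

$$
\int_{\mathcal S}e^2=O(\varepsilon). \tag{11}
$$

The limit therefore satisfies (6), and the proof of Theorem 1(a) applies to it. After permuting and reflecting the outputs, $h_i^\infty(s)=\tau_i^\infty(s_i)$ with $\tau_i^\infty$ strictly increasing.

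**Step 1: isolating a factor.** Fix $i$, a number $\eta>0$, and a cover of $\mathcal S$ by open boxes $G=G_i\times G_{-i}\subseteq\mathcal S$. For $w\in L_0^2(0,1)$ supported in $G_i$, define the functional

$$
\lambda_w(u)=|G_{-i}|^{-1}\int_Gu(t)\,w(t_i)\,dt .
$$

It vanishes if $u$ does not depend on $t_i$ within $G$. It sends the function $t\mapsto d_i(r,t_i)$ to $\langle\phi_i(r),w\rangle$.

These functions $w$ span a dense subspace of $L_0^2(0,1)$, because a function orthogonal to all of them is locally constant. The set $(\phi_i^\infty)'([0,1])$ is compact. So there are $w_1,\dots,w_M$ such that the orthogonal projection $\Pi$ onto their span moves each point of this set by less than $\eta/2$. Write $\Pi=\sum_\mu\langle\cdot,w_\mu\rangle v_\mu$ and set

$$
T=\sum_\mu\lambda_{w_\mu}(\cdot)\,v_\mu,\qquad \psi=\Pi\phi_i .
$$

The operator $T$ is bounded on $L^2(\mathcal S)$ and does not depend on $k$. Moreover $\|\psi'-(\phi_i^\infty)'\|_\infty<\eta$. Applying $T$ to $\Delta^c(s,\cdot)$ gives

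$$
\big\|\psi(s_i)-a(h_i(s))-b(h_{-i}(s))\big\|\le\|T\|\,e(s), \tag{12}
$$

where

$$
a(z_i)=T\big[\hat d_i(z_i,h_i(\cdot))\big]+\text{const},\qquad b(z_{-i})=\sum_{j\ne i}T\big[\hat d_j(z_j,h_j(\cdot))\big].
$$

Both $a$ and $b$ are $O(1)$-Lipschitz.

Let $J'$ be a closed interval on which $(\phi_i^\infty)'\ne0$. The injective $C^1$ curve $\phi_i^\infty$ is bi-Lipschitz on $J'$. For small $\eta$ the same holds for $\psi$, uniformly in $k$. By McShane's extension theorem and truncation, there is an $O(1)$-Lipschitz map $\Gamma:L_0^2(0,1)\to J'$ with

$$
\Gamma(\psi(r))=r\quad\text{for }r\in J'. \tag{13}
$$

Using (12) and (13) for every $i$, we find that on each closed box $D\subset\mathcal S$,

$$
|s-s'|=O\big(|h(s)-h(s')|+e(s)+e(s')\big). \tag{14}
$$

**Step 2: passing from codes to data.** Let $D\Subset D'\subset\mathcal S$ be closed boxes, and let $Y$ be the box $h^\infty(D')$. Let $u:Y\to[0,L]$ be $L$-Lipschitz, with $L=O(1)$. We claim that

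$$
\int_Du(h(s))^2\,ds=O\Big(\varepsilon+\int_Yu^2\Big). \tag{15}
$$

This replaces the change of variables formula, which is unavailable because $h$ may collapse sets of positive measure.

Fix $r_0\in(0,1]$ such that the $r_0$-neighborhood of $h(D)$ lies in $Y$. For $0<\theta\le L$, put $r=r_0\theta/(2L)$ and

$$
A=\{s\in D:\ u(h(s))>\theta,\ e(s)\le r\}.
$$

Choose a maximal $2r$-separated subset of $h(A)$, and let $q$ be its size. The open balls of radius $r$ around its points are disjoint and lie in $\{u>\theta/2\}$. Hence $qr^n=O(|\{u>\theta/2\}|)$.

By maximality and (14), $A$ is covered by $q$ balls of radius $O(r)$. Therefore

$$
|\{s\in D:u(h(s))>\theta\}|\le O\big(|\{u>\theta/2\}|\big)+|\{e>r_0\theta/(2L)\}| .
$$

Integrating against $2\theta\,d\theta$ and using (11) proves (15).

The next three steps concern two local statements. In both, the boxes do not depend on $k$.

- $(\mathrm L_i)$: Every point of $\mathcal S$ is interior to a closed box $D\subset\mathcal S$ with $\int_D|s_i-\sigma(h_i(s))|^2=O(\varepsilon)$ for some $O(1)$-Lipschitz $\sigma$.
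- $(\mathrm M_i)$: Every point of $\mathcal S$ is interior to a closed box $G\subset\mathcal S$ with $\int_G|h_i(s)-\tau(s_i)|^2=O(\varepsilon)$ for some continuous $\tau$.

**Step 3: if factor $i$ is not flat for $d^\infty$, then $(\mathrm L_i)$ holds.** Fix a point of $\mathcal S$. The maximal segment through it in direction $i$ contains two points, with $i$-th coordinates $r_1$ and $r_2$, at which the vectors $(\phi_i^\infty)'(r_l)$ are linearly independent. Choose closed boxes $D\Subset D'\Subset D''\subset\mathcal S$ with all three points interior to $D$. Put $Y=h^\infty(D')$.

Choose small intervals $U_l\subset D_i$ around $r_l$. Apply Step 1 with any cover, with $J'=D_i$, and with small $\eta$. A chord $v_l=\psi(r)-\psi(r')$ with $r,r'\in U_l$ is a scalar multiple of a vector close to $(\phi_i^\infty)'(r_l)$. Hence any two such chords satisfy

$$
\|v_1\|=O(\|v_1-v_2\|). \tag{16}
$$

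For $z\in Y$ and each $j$, the function $h_j-z_j$ has opposite signs on the two faces of $D''$ orthogonal to axis $j$. By the Poincaré–Miranda theorem, $z\in h(D'')$. We may thus define the lower semicontinuous function

$$
\hat e(z)=\min\{e(s):s\in D'',\ h(s)=z\},\qquad z\in Y .
$$

We have $\{\hat e>\theta\}\subseteq h(\{e>\theta\})$, and $h$ increases volumes by a factor of at most $B^n$. Hence $\int_Y\hat e^2=O(\varepsilon)$.

Let $Y^l$ be a nondegenerate closed interval in the interior of $\tau_i^\infty(U_l)$. By uniform convergence, $h_i(s)\in Y^l$ implies $s_i\in U_l$. Take $y_l\in Y^l$ and $w,w'\in Y_{-i}$. Apply (12) at minimizing preimages of $(y_l,w)$ and $(y_l,w')$, and subtract. The term $a(y_l)$ cancels. So $b(w)-b(w')$ is within $O(\hat e(y_l,w)+\hat e(y_l,w'))$ of a chord $v_l$, for both $l=1$ and $l=2$. By (16),

$$
\|b(w)-b(w')\|=O\Big(\sum_{l=1,2}\big(\hat e(y_l,w)+\hat e(y_l,w')\big)\Big).
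$$

Square this and integrate over $y_1,y_2,w,w'$. With $\bar b$ the mean of $b$ on $Y_{-i}$, we obtain $\int_Y\|b-\bar b\|^2=O(\varepsilon)$. By (15),

$$
\int_D\|b(h_{-i}(s))-\bar b\|^2\,ds=O(\varepsilon).
$$

Now (11)–(13) give $(\mathrm L_i)$ with $\sigma(y)=\Gamma(a(y)+\bar b)$.

**Step 4: $(\mathrm L_i)$ implies $(\mathrm M_i)$.** Take $D$ and $\sigma$ from $(\mathrm L_i)$, and truncate $\sigma$ to take values in $D_i$. Choose $G\Subset G'\Subset D$ around the given point. By Fubini's theorem there is $w\in D_{-i}$ such that the $B$-Lipschitz function $\tau(r)=h_i(r,w)$ satisfies

$$
\int_{D_i}|r-\sigma(\tau(r))|^2\,dr=O(\varepsilon).
$$

Put $u(y)=|y-\tau(\sigma(y))|$. Then $u(\tau(r))\le B|r-\sigma(\tau(r))|$, and so

$$
\int_{\tau(D_i)}u^2\le B\int_{D_i}u(\tau(r))^2\,dr=O(\varepsilon).
$$

The interval $\tau(D_i)$ contains $\tau_i^\infty(G'_i)$. Hence (15) gives $\int_Gu(h_i(s))^2=O(\varepsilon)$. Finally,

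$$
|h_i(s)-\tau(s_i)|\le u(h_i(s))+B\,|\sigma(h_i(s))-s_i| ,
$$

which proves $(\mathrm M_i)$.

**Step 5: a global bound.** Suppose that $(\mathrm M_j)$ holds for all $j\ne i$. Cover $\mathcal S$ by open boxes on each of which all these estimates hold. Apply Step 1 with this cover and any closed interval $J'$ on which $(\phi_i^\infty)'\ne0$.

Let $G$ be one of the finitely many boxes used by $T$, and let $j\neq i$. Uniformly in $z_j$, the function $t\mapsto\hat d_j(z_j,h_j(t))$ is within $O(\sqrt\varepsilon)$ in $L^2(G)$ of $t\mapsto\hat d_j(z_j,\tau(t_j))$. The latter does not depend on $t_i$, so the functionals attached to $G$ annihilate it. Therefore $\sup\|b\|=O(\sqrt\varepsilon)$. With $\sigma_i=\Gamma\circ a$, equations (12) and (13) give

$$
|s_i-\sigma_i(h_i(s))|=O\big(e(s)+\sqrt\varepsilon\big)\quad\text{for all }s\in\mathcal S\text{ with }s_i\in J'. \tag{17}
$$

Steps 3 and 4 give $(\mathrm M_j)$ for all factors except possibly one. For that factor, (17) gives $(\mathrm L_i)$, and Step 4 then gives $(\mathrm M_i)$. So (17) holds for every $i$ with $J'=J$. Together with (11), this proves (4).

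**Step 6: monotone functions on the cube.** Write $J=[r_-,r_+]$, and let $y_0$ be the value of $\tau_i^\infty$ at the midpoint of $J$. Then $h_i(r_-,w)<y_0<h_i(r_+,w)$ for all $w\in J^{n-1}$. Define

$$
\bar\sigma(y)=\max_{[y_0,y]}\sigma_i\quad(y\ge y_0),\qquad \bar\sigma(y)=\min_{[y,y_0]}\sigma_i\quad(y\le y_0).
$$

This function is nondecreasing and $O(1)$-Lipschitz.

Fix $w$ and put $\xi(r)=|r-\sigma_i(h_i(r,w))|$ on $J$. It is $O(1)$-Lipschitz and at most $1$. If $y=h_i(r,w)\ge y_0$, the intermediate value theorem gives $r'\le r$ with $\bar\sigma(y)=\sigma_i(h_i(r',w))$. Hence

$$
-\xi(r)\le\bar\sigma(y)-r\le\xi(r')-|r-r'| .
$$

The case $y\le y_0$ is symmetric. In both cases,

$$
|\bar\sigma(h_i(r,w))-r|\le\sup_{r'\in J}\big(\xi(r')-|r-r'|\big).
$$

Suppose that $v=\xi(r')>|r-r'|$. Then $\xi\ge v/2$ on a subinterval of $J$ of length $cv$ within distance $2v$ of $r$, where $c>0$ is fixed. So the supremum is at most a constant times the Hardy–Littlewood maximal function of $\xi\mathbf 1_J$ at $r$. The $L^2$ maximal inequality, integrated over $w$, shows that (4) remains true with $\bar\sigma$ in place of $\sigma_i$. ∎

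### A.4 Proofs of Corollary 1 and Theorem 3

**Corollary 1.** For each model, $\ell-\ell^*$ is bounded and has mean $\varepsilon$. By Lemma 1 its variance is at most $C\varepsilon$. Let $\hat\varepsilon$ be its empirical mean. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-y}$,

$$
|\hat\varepsilon-\varepsilon|\le\frac\varepsilon2+C\,\frac{y+\log(2|\mathcal F|)}{N}\quad\text{for all models in }\mathcal F .
$$

On this event the empirical minimizer has excess loss at most $3\min_{\mathcal F}\varepsilon+4C(y+\log(2|\mathcal F|))/N$. Integrate over $y$ and apply Theorem 2. ∎

For both parts of Theorem 3, put $q=8\lceil N^{1/(2\gamma+n)}\rceil$ and $\rho=1/q$. Divide the latent cube into $q^n$ cells of side $\rho$ with centers $c_a$. Order the cells so that consecutive ones are adjacent.

**Theorem 3(a).** We first build a net of encoders that does not depend on the unknown set $g(\mathcal S)$, adapting [21]. Let $g:\mathcal S\to[0,1]^m$ be $R$-Lipschitz and let $u\in\mathcal H(R)$. For each $a$, round $g(c_a)$ to a point $x_a\in\rho\mathbb Z^m$. Round each derivative $\partial^\nu u(x_a)$ with $|\nu|<\gamma$ to a multiple of $\rho^{\gamma-|\nu|}$. Call the list of these points and values the *signature* of $(g,u)$.

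The entry for the first cell has $\rho^{-O(1)}$ possible values. By the Lipschitz bound and Taylor's formula, each entry leaves $O(1)$ possibilities for the next. Hence there are $\exp(O(\rho^{-n}))$ signatures. Keep one function $u$ for each, and call the resulting set $\mathcal N$. By Taylor's formula at the points $x_a$, for every $(g,u)$ some member of $\mathcal N$ is within $O(\rho^\gamma)$ of $u$ on $g(\mathcal S)$.

Differentiating under the integral that defines $Z$ shows that $\log Z$ is the restriction of a function in $\mathcal H(R')$, for some $R'=R'(n,\gamma,R)\ge2R$. The same holds for $\log(p/Q)$ and the $d_i$. In the supremum norm on $[-R,R]^l$, the ball $\mathcal H(R')$ contains a $\rho^\gamma$-net of size $\exp(O(\rho^{-l}))$ [21].

Let $\mathcal F$ consist of the models with all $f_j\in\mathcal N$ and with $\hat d_j,\alpha,\tilde\alpha$ in these nets, for $l=2$ and $l=n$ respectively. Since $n\ge2$, we have $\log|\mathcal F|=O(\rho^{-n})$. All these models are $B$-Lipschitz for a fixed $B$. By (3), one of them has a critic within $O(\rho^\gamma)$ of $\delta^*$. Lemma 1 and Corollary 1 give

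$$
\mathbb E\operatorname{Err}(\hat f)=O\big(\rho^{2\gamma}+\rho^{-n}/N\big)=O\big(N^{-2\gamma/(2\gamma+n)}\big). \qquad ∎
$$

**Theorem 3(b).** Fix $d\in\mathcal D$ and $p=Q=1$.

*Hypotheses.* Let $\chi:\mathbb R^n\to[0,1]$ be smooth, radial, nonzero and supported in the ball of radius $1/4$. Let $\mathrm{Rot}(\theta)$ rotate the first two coordinates by the angle $\theta$. For a small constant $\lambda>0$ and $\omega\in\{-1,0,1\}^{q^n}$, define on cell $a$

$$
F_\omega(x)=c_a+\mathrm{Rot}\Big(\omega_a\lambda\rho^{\gamma-1}\chi\big(\tfrac{x-c_a}{\rho}\big)\Big)(x-c_a).
$$

This is a volume-preserving diffeomorphism of the cube. It equals the identity outside the balls of radius $\rho/4$ around the centers. For $\omega,\omega'\in\{0,1\}^{q^n}$ we have $F_\omega\circ F_{\omega'}^{-1}=F_{\omega-\omega'}$.

The derivatives of order $l$ of $F_\omega-\mathrm{id}$ are $O(\lambda\rho^{\gamma-l})$. For large $R$, the generator $g_\omega=(F_\omega^{-1},0)$ therefore gives a member of $\mathcal P$. Its left inverse is $F_\omega(x_1,\dots,x_n)$, extended by the identity and multiplied by a fixed cutoff. Write $\operatorname{Err}_\omega$ for the corresponding error.

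By the Varshamov–Gilbert bound [22], there is $\Omega\subseteq\{0,1\}^{q^n}$ with at least $2^{q^n/8}$ elements, any two of which differ in at least $q^n/8$ places.

*The hypotheses are hard to distinguish.* The observed pair has density $\kappa(F_\omega x,F_\omega\tilde x)$, where $\kappa(s,t)=p(t\mid s)$ is Lipschitz and bounded below. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, any two laws of $N$ pairs have divergence at most

$$
CN\lambda^2\rho^{2\gamma}\le C\lambda^2q^n .
$$

For small $\lambda$, Fano's inequality shows that every test fails with probability at least $1/2$ for some $\omega\in\Omega$.

*No encoder is accurate for two hypotheses.* Let $\omega\ne\omega'$ be in $\Omega$, and suppose that $\operatorname{Err}_\omega(f)<\zeta^2$ and $\operatorname{Err}_{\omega'}(f)<\zeta^2$. We show that $\zeta\ge c\lambda\rho^\gamma$.

Use the uniform variable $y=F_{\omega'}(x)$. The first factor under $\omega$ is $X=y_1+v(y)$, where $v$ is the first coordinate of $F_{\omega-\omega'}-\mathrm{id}$. Since at least one eighth of the cells differ,

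$$
c\lambda\rho^\gamma\le\|v\|_2\le C\lambda\rho^\gamma .
$$

The output of $f$ that is matched with $X$ under $\omega$ is matched with some $y_i$ under $\omega'$. So $X$ and $y_i$ are each within $\zeta$ in $L^2$ of a monotone function of this one output. If two functions are monotone in the same direction, their difference is a $1$-Lipschitz function of their sum. Hence, for some sign $\iota\in\{\pm1\}$ and some $1$-Lipschitz $\Lambda$,

$$
\|(X-\iota y_i)-\Lambda(X+\iota y_i)\|_2\le4\zeta. \tag{18}
$$

Unless $i=1$ and $\iota=1$, the variable $y_1-\iota y_i$ has a fixed positive $L^2$ distance from all functions of $y_1+\iota y_i$. By (18) this distance is at most $4\zeta+2\|v\|_2$. For small $\lambda$, this bounds $\zeta$ below by a constant.

In the remaining case, (18) reads $\|v-\Lambda(2y_1+v)\|_2\le4\zeta$. Change variables to $y'=(y_1+v(y)/2,y_2,\dots,y_n)$. For small $\lambda$, this is a diffeomorphism of the cube with Jacobian in $[1/2,3/2]$ that fixes every point outside the balls. The balls cover at most half of each slice $\{y_1'=\text{const}\}$, so $v$ vanishes on at least half of the slice. By Cauchy–Schwarz, the variance of $v$ on the slice is at least half of its second moment. Since $\Lambda(2y_1')$ is constant on each slice,

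$$
16\zeta^2\ge\|v-\Lambda(2y_1+v)\|_2^2\ge\tfrac16\|v\|_2^2 .
$$

This proves the claim.

*Conclusion.* For a small $c'>0$, each encoder satisfies $\operatorname{Err}_\omega(f)<c'\rho^{2\gamma}$ for at most one $\omega\in\Omega$. An estimator therefore defines a test. By the Fano bound, there is an $\omega$ for which $\operatorname{Err}_\omega(\hat f)\ge c'\rho^{2\gamma}$ with probability at least $1/2$. ∎

**The exponent in Theorem 2.** Repeat this construction with a single cell and let $\lambda\to0$. Generate the data with $\omega=0$, and use the encoder $F_1$ with the true critic. Lemma 1 gives $\varepsilon=O(\lambda^2)$. Since $\operatorname{Err}_1(F_1)=0$, the separation argument gives $\operatorname{Err}_0(F_1)\ge c\lambda^2$. Hence $\varepsilon$ cannot be replaced in Theorem 2 by any function that is $o(\varepsilon)$.
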